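# How to keep an optimal shared ride together? Short proofs for three notions of equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fielbaum, Kucharski, Cats and Alonso-Mora showed that the cost of a shared ride can be split, using only information about that ride and its subgroups, so that every optimal matching is an equilibrium. They did so for three notions of equilibrium (hermetic, unmergeable and semi-individual), with a balanced budget for the first two. The model assumes that subsets of feasible groups are feasible.

We give a simpler proof in the same model. The hermetic case, which needed a greedy procedure and a case analysis, follows from one observation: no part of a group in an optimal matching saves more than the whole group. It then suffices to give one member of each group a fixed fraction of the savings, and the other members at least that fraction. We also prove the theorems on the three original protocols, reducing the longest proof to one chain of inequalities. Finally, no such local protocol can both balance the budget and always make optimal matchings semi-individually stable.

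## 1 Introduction

### 1.1 Optimal groups and individual costs

A ridepooling operator wants to divide its passengers into groups of minimum total cost. Each passenger looks only at her own share of that cost. A division that is best for the system may therefore fall apart: some passengers may leave their vehicle together, two groups may merge, or one passenger may change vehicles.

The main result of Fielbaum et al. (2021), to whom we refer as FKCA, is that each kind of deviation can be prevented by a suitable cost-sharing protocol. The first kind accounts for most of their work on protocols. This paper shows that it can be handled in a few lines.

### 1.2 An illustrative example

Three users each cost 20 when travelling alone. The pair $\{1,2\}$ costs 31, the other pairs cost 40, and the triple costs 48. The optimum is a single ride, which saves 12 compared with private trips. The pair $\{1,2\}$ saves 9.

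| Group | Total cost | Savings split equally | First member gets $1/3$ of the savings |
|---|---|---|---|
| $\{1,2\}$ | 31 | 15.5, 15.5 | 17, 14 |
| $\{1,2,3\}$ | 48 | 16, 16, 16 | 16, 16, 16 |

With equal splitting, users 1 and 2 abandon the optimal ride. In the last column, user 1 receives the same fraction of the savings in both groups. She therefore prefers the group that saves more, and her refusal stops the pair from leaving. Our proof does the same for every subgroup.

### 1.3 Structure of the paper

Section 2 reviews earlier work and says what is new. Section 3 gives the model, Section 4 the protocols and proofs, and Section 5 the conclusions. The Appendix concerns FKCA's separate complexity result.

## 2 Related works

### 2.1 Sharing costs in on-demand systems

The closest work is FKCA, whose model and terminology we use. They treat the three kinds of deviation with an externality-based, a residual-based and a subgroup-based protocol (their Theorems 4.2–4.4). We know of no other proof of their result. Chau and Elbassioni (2015) study equal, proportional and related splitting rules, asking whether stable groupings exist and how inefficient they can be.

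### 2.2 Game theory and coalition formation

Once individual costs are fixed, the model is a hedonic game, and the strong and semi-individual equilibria below correspond to core and individual stability (Bogomolnaia and Jackson 2002). Greedy selection of a best group goes back to Farrell and Scotchmer (1988). Pycia (2012) and Alcalde-Unzu et al. (2023) study sharing rules that guarantee the existence of a stable partition, whereas here the optimal partitions must be stable. Treating players asymmetrically according to a fixed order is familiar from the ordered protocols of Chen, Roughgarden and Valiant (2010).

### 2.3 Contribution

Our main contribution is a new proof of the hermetic case (Theorem 5). FKCA reach this case through a greedy partition of every group, a budget correction governed by two threshold indices, and a three-case comparison of the prices in a group and in its subgroups. Our *anchored* protocol needs none of these steps.

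So that nothing in their statements is lost, we also prove the theorems on their own protocols. For the subgroup-based protocol (Theorem 6), we keep their partition inequality and their choice of a user who is priced first, and replace the case analysis by one lower bound. The arguments for Lemma 2 and Theorems 3 and 4 are theirs and were already short. Proposition 7 shows that two different protocols are needed.

## 3 The game and the equilibria

### 3.1 Preliminaries

Let $P=\{1,\dots,n\}$ be the users. The family $\mathcal G$ of feasible groups contains every singleton and is closed under taking subsets. Each $G\in\mathcal G$ has a real cost $c(G)$, with $c(\emptyset)=0$. Nothing else is assumed about $c$.

A *matching* is a partition of $P$ into feasible groups, and $G_i$ denotes the group of user $i$. A matching is *optimal* if its total cost is minimum.

A *protocol* assigns an individual cost $c_i(G)$ to each member $i$ of each feasible group $G$. It is *budget-balanced* if $\sum_{i\in G}c_i(G)=c(G)$ for every $G$. It is *oblivious* if $c_i(G)$ depends only on $i$, $G$ and the costs of the subsets of $G$.

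### 3.2 Notions of equilibrium

**Definition 1 (FKCA).** A matching is:

- a *Nash equilibrium* (TNE) if $c_i(G_i)\le c_i(\{i\})$ for all $i$;
- a *strong equilibrium* (TSE) if every nonempty $H\in\mathcal G$ has a member $i$ with $c_i(G_i)\le c_i(H)$;
- a *hermetic equilibrium* (RHE) if, for each of its groups $G$, every nonempty $H\subsetneq G$ has a member $i$ with $c_i(G)\le c_i(H)$;
- an *unmergeable equilibrium* (RUE) if it is a TNE and no two of its groups have a feasible union in which no member pays more and some member pays less;
- a *semi-individual equilibrium* (RSIE) if no user can lower her cost by moving to another of its groups, or to the empty group, so that the enlarged group is feasible and none of its previous members pays more.

Taking $H=\{i\}$ shows that every RHE is a TNE.

## 4 Cost-sharing protocols that stabilise the optimum

FKCA's main result is that the price of stability can be made equal to one for each of the last three notions, in the following sense.

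**Theorem 1.** *There are oblivious protocols, computable in polynomial time, such that in every instance:*

*(a) under the first, every optimal matching is a RSIE;*

*(b) under the second, which is budget-balanced, every optimal matching is both a RHE and a RUE.*

Part (a) follows from Theorem 3 and part (b) from Theorem 5. We use optimality only in the following form:

> $(*)$ Replacing some groups of an optimal matching by another partition of their union into feasible groups cannot lower the total cost.

**Lemma 2.** *Under a budget-balanced protocol, an optimal matching that is a TNE is a RUE. In particular, this holds for an optimal matching that is a RHE.*

*Proof.* Suppose that merging two of its groups $A,B$ hurts no member and helps one. Adding up the individual costs gives $c(A\cup B)<c(A)+c(B)$, contrary to $(*)$. ∎

### 4.1 Externality-based protocol

**Definition 2 (FKCA).** The externality-based protocol sets $c_i(G)=c(G)-c(G\setminus\{i\})$.

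**Theorem 3.** *Under this protocol, every optimal matching is a RSIE.*

*Proof.* Let $B$ be empty or a group of the matching other than $G_i$, with $B\cup\{i\}$ feasible. By $(*)$,
$$c(G_i)+c(B)\le c(G_i\setminus\{i\})+c(B\cup\{i\}).$$
This rearranges to $c_i(G_i)\le c_i(B\cup\{i\})$. ∎

Adding $\max_{H\in\mathcal G}c(H)$ to every individual cost changes no comparison. When $c$ is nondecreasing under inclusion, this gives FKCA's overcharging variant, which covers every group's cost but is no longer oblivious.

### 4.2 Residual-based protocols

Define the *savings* of a group and the *discount* of a member by
$$s(G)=\sum_{i\in G}c(\{i\})-c(G),\qquad d_i(G)=c(\{i\})-c_i(G).$$
Budget balance means that the discounts add up to the savings.

Let $G$ belong to an optimal matching and let $H\subseteq G$. Splitting $G$ into $H$ and singletons, $(*)$ gives $c(G)\le c(H)+\sum_{j\in G\setminus H}c(\{j\})$. Equivalently,
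$$s(H)\le s(G).\tag{1}$$
Taking $H=\emptyset$ gives $s(G)\ge0$.

**Definition 3 (FKCA).** A protocol is residual-based if it is budget-balanced and, in each group, the discounts are all nonnegative or all nonpositive.

**Theorem 4.** *Under any residual-based protocol, every optimal matching is a RUE.*

*Proof.* In each group $G$ of the matching, the discounts have a common sign and add up to $s(G)\ge0$, so they are nonnegative. The matching is thus a TNE, and Lemma 2 applies. ∎

### 4.3 Anchored protocol

Fix a constant $\theta\ge0$ such that $\theta|G|\le1$ for all feasible $G$. The choice $\theta=0$ works in every instance, and $\theta=1/K$ works for vehicles with $K$ seats.

**Definition 4.** The *anchor* of a nonempty group $G$ is its member with the smallest label. The anchored protocol gives the anchor the discount $\theta s(G)$. It divides the remaining $(1-\theta)s(G)$ equally among the other members.

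A singleton has no savings, so there is nothing to divide in that case. The protocol is oblivious and budget-balanced, and it prices $G$ with $O(|G|)$ arithmetic operations. Since $\theta|G|\le1$, every member receives at least the fraction $\theta$ of the savings.

**Theorem 5.** *Under the anchored protocol, every optimal matching is both a RHE and a RUE. If $\theta=0$, it is also a TSE.*

*Proof.* Let $G$ be a group of the matching, and let $h$ be the anchor of a nonempty $H\subseteq G$. By $s(G)\ge0$ and (1),
$$d_h(G)\ \ge\ \theta s(G)\ \ge\ \theta s(H)\ =\ d_h(H).$$
Hence $c_h(G)\le c_h(H)$. The matching is therefore a RHE, and a RUE by Lemma 2.

If $\theta=0$, the anchor $h$ of *any* nonempty feasible $H$ has $d_h(H)=0\le d_h(G_h)$, so the matching is a TSE. ∎

This completes the proof of Theorem 1.

### 4.4 Subgroup-based protocol

We now prove that FKCA's own protocol also satisfies Theorem 1(b). Write $a(J)=c(J)/|J|$ for the average cost of a nonempty group $J$.

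**Definition 5 (FKCA).** Start with $W=G$. While $W$ is nonempty, choose a nonempty block $J\subseteq W$ minimising $a(J)$, set $z_i(G)=a(J)$ for all $i\in J$, and remove $J$ from $W$. The costs $c_i(G)$ are obtained by correcting the values $z_i(G)$ so that they add up to $c(G)$:

- If their sum is at most $c(G)$, raise them all by the same amount.
- Otherwise, go through the blocks whose value exceeds $a(G)$, cheapest first. Lower each towards $a(G)$, stopping as soon as the sum is $c(G)$.

The second correction reaches its target, because $\sum_i\min\{z_i(G),a(G)\}\le c(G)$. In both cases, no value is lowered below $a(G)$. Thus, for every feasible $G$ and $i\in G$,
$$c_i(G)\ge\min\{z_i(G),a(G)\}.\tag{2}$$

**Theorem 6.** *Under the subgroup-based protocol, with any tie-breaking, every optimal matching is both a RHE and a RUE.*

*Proof.* Let $G$ be a group of the matching. The values $z_i(G)$ add up to the total cost of the blocks, which is at least $c(G)$ by $(*)$. So the correction raises none of them.

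Given a nonempty $H\subseteq G$, let $i$ be a member of $H$ that is removed earliest in the run on $G$. At that step $H\subseteq W$, so every nonempty subset of $H$ has average cost at least $z_i(G)$. Both $z_i(H)$ and $a(H)$ are such averages. By (2) applied to $H$,
$$c_i(H)\ \ge\ \min\{z_i(H),a(H)\}\ \ge\ z_i(G)\ \ge\ c_i(G).$$
The matching is therefore a RHE, and a RUE by Lemma 2. ∎

### 4.5 Synthesis and analysis

| Protocol | Budget-balanced | Every optimal matching is a |
|---|---|---|
| Externality-based | not in general | RSIE |
| Residual-based | yes | RUE |
| Anchored | yes | RHE and RUE (and TSE if $\theta=0$) |
| Subgroup-based | yes | RHE and RUE |

The TSE guarantee for $\theta=0$ rests on the anchor's indifference: under that protocol, everybody travelling alone is also a TSE. The RHE guarantee does not need indifference. If $\theta>0$ and the optimal matching is unique, then (1) is strict for nonempty $H\subsetneq G$, and the anchor of $H$ strictly loses by leaving.

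Equal division among the other members can give some of them a negative cost, but it is not essential. With $\theta=0$, the same proof works if they divide the savings in proportion to their private costs $c(\{j\})$, provided that these are positive. If $c$ is also nondecreasing, every individual cost is then nonnegative.

The two parts of Theorem 1 cannot be obtained from a single protocol.

**Proposition 7.** *No oblivious budget-balanced protocol makes every optimal matching a RSIE in every instance.*

*Proof.* Suppose that one does, and take six users with private cost 10. Consider the triples $\{1,2,3\}$ and $\{4,5,6\}$, each with cost 24 and with all its pairs costing 20. Each triple has a member who pays at least 8 in it. Call these two users $i$ and $j$, and let $c(\{i,j\})=15$. By obliviousness, the prices in these groups do not depend on which other groups are feasible.

If $\{i,j\}$ is the only feasible shared ride, the optimum uses it, so neither user pays more than 10 in it. One of them, say $i$, pays at most 7.5.

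Now also make the triple of $i$ and its subsets feasible. That triple saves 6, whereas $\{i,j\}$ saves 5, so the optimum uses the triple and leaves $j$ alone. User $i$ gains by joining $j$, and $j$ does not lose. This optimum is not a RSIE. ∎

## 5 Synthesis, conclusions and future research

A subgroup can leave only if all its members gain, so it is enough that one of them does not. The anchored protocol names that member in advance and ties her discount to the savings. By (1), leaving a group of an optimal matching never increases those savings.

The protocol achieves this by treating users differently according to their labels, and we make no claim about its fairness or about its worst equilibria. It would be interesting to know which choices of anchor and of $\theta$ perform best in those respects.

## Appendix: Equilibria when individual costs are given

FKCA also prove a complexity result, which is independent of Theorem 1. A shorter reduction than theirs is already known for a theorem of Ballester (2004); see Woeginger (2012, Theorem 3.2). We do not improve on that reduction. We only check that it fits the present model and also covers the RSIE.

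**Theorem 8.** *Given the list of feasible groups and the individual costs, deciding whether a TSE exists is NP-complete, even if all groups have at most three members. The same holds for a RSIE.*

*Proof.* A proposed matching can be checked against the list in polynomial time. For hardness, we use the NP-complete problem of deciding whether a set $X$ can be partitioned into members of a given family $\mathcal B$ of triples (Garey and Johnson 1979).

Create users $x_0,x_1,x_2$ for each $x\in X$, with indices modulo 3. The feasible groups are the triples $\{x_0,y_0,w_0\}$ with $\{x,y,w\}\in\mathcal B$, the pairs $\{x_k,x_{k+1}\}$, and all their subsets. User $x_k$ pays 10 in a triple, 11 with $x_{k+1}$, 12 with $x_{k-1}$, 13 alone, and 14 in any other pair. Total costs then increase under inclusion.

Given an exact cover, form its triples and the pairs $\{x_1,x_2\}$. Only the users $x_2$ could pay less, and only by travelling with $x_0$, who would lose. This matching is both a TSE and a RSIE.

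Conversely, in either kind of equilibrium nobody pays 14. If some $x_0$ is not in a triple, then $x_0,x_1,x_2$ are grouped among themselves, so some $x_k$ is alone. Both $x_{k-1}$ and $x_k$ gain if the former joins the latter, a contradiction. The triples of the matching therefore give an exact cover. ∎

If groups have at most two members and preferences are strict, a TSE is exactly a stable matching in a roommates problem with incomplete lists. Its existence can then be decided in polynomial time (Gusfield and Irving 1989). Strictness matters, since with ties the roommates problem is NP-complete (Ronn 1990).
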